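# Consistent Robust Regression When the Adversary Sees the Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient estimators for linear regression stay consistent under a constant fraction $\alpha$ of corrupted responses if the corruptions are independent of the covariates. We show that this independence is unnecessary: it suffices that the adversary does not see the noise. For Gaussian data and every $\alpha<1/2$, the minimax prediction error is asymptotic to $s_\alpha\sigma/\sqrt{\log n}$ for an explicit constant $s_\alpha$, and it is attained with polynomial time and sample size. For small constant $\alpha$, a second estimator is consistent as soon as $n/p\to\infty$. It costs about one least squares solve, applies to fixed designs, and does not know the noise distribution. Consistency also survives leverage points and, in the sense of list decoding, any $\alpha<1$. Our estimators read the residuals at increasing frequencies, where the noise damps inliers and outliers by the same factor.

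## 1 Introduction

Consider the linear model $y=Xw^*+b+\epsilon$, in which $\epsilon$ is white noise of scale $\sigma$ and an adversary chooses $\alpha n$ entries of $b$. We want an estimator that is **consistent** with $\alpha$ held fixed, has the best possible **breakdown point**, and is **computationally efficient**.

Suggala, Bhatia, Ravikumar and Jain (2019) met these demands for an oblivious adversary, which chooses $b$ independently of $X$ and $\epsilon$. Later work sharpened their bounds. These analyses rely on the outliers cancelling, because the covariates attached to them point in random directions. But someone who posts a fraudulent rating usually knows which item is being rated. Once $b$ depends on $X$, the cancellation is lost, and the known guarantees for efficient estimators stop at an error of order $\alpha\sigma$. That floor is unavoidable if the adversary sees all the data. In a closely related model it is also a computational barrier (Diakonikolas et al., 2026). This leaves a basic question:

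*Can an efficient estimator be consistent against an adversary who knows all the covariates?*

We show that it can, provided the adversary does not see $\epsilon$. We also find the exact price of the adversary's knowledge. With Gaussian data the breakdown point becomes $1/2$, and the error becomes $s_\alpha\sigma/\sqrt{\log n}$.

The starting point is that a corrupted response still carries its noise. If $r$ is a noise-free residual and $\varphi$ is the characteristic function of the noise, then $\mathbb E\,e^{it(r+\epsilon)}=\varphi(t)e^{itr}$ for clean and corrupted points alike. A statistic at frequency $t$ therefore sees a noiseless problem, in which the outliers cause a bias of about $\alpha/t$. We raise $t$ until $\varphi(t)$ reaches the sampling error. The main difficulty is to search the resulting oscillating objectives in high dimension when nearly half of the points, or more, are corrupted.

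**Paper Organization.** Section 2 states the model and results, and Section 3 reviews earlier work. Sections 4 and 5 present and analyze the fast estimator. Section 6 treats large fractions of corruptions, and Section 7 treats heavy-tailed noise. The remaining proofs are in the appendices.

## 2 Problem Setup and Main Results

Clean covariates $x_1^\circ,\dots,x_n^\circ\in\mathbb R^p$ are drawn independently from $\mathcal N(0,\Sigma)$, with $\Sigma\succ0$. The adversary sees them and $w^*$. It chooses a set $B$ with $|B|\le\alpha n$ and a vector $b$ supported on $B$. We observe $(x_j,y_j)$, where
$$y_j=\bar y_j+\epsilon_j,\qquad \bar y_j=\langle x_j,w^*\rangle+b_j. \tag{1}$$
The $\epsilon_j$ are i.i.d. and independent of everything else. We distinguish three cases.

- Under **response corruption**, $x_j=x_j^\circ$ for all $j$.
- Under **leverage corruption**, the adversary also chooses $x_j$ for $j\in B$.
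- The adversary is **$\rho$-blurred**, for $\rho\in(0,1]$, if $x_j=u_j+\xi_j$, where the $\xi_j$ are i.i.d. $\mathcal N(0,\rho^2\Sigma)$ and independent of $(u,b)$. This covers an adversary who sees only noisy covariates. With $\rho=1$ it covers oblivious additive corruption of both covariates and responses.

Our algorithms receive a crude bound $R_0\ge2\|w^*\|_\Sigma$, which enters only through its logarithm. When the noise has a scale $\sigma$, we take $R_0\ge\sigma$. Running times count operations on real numbers.

**Notation.** We write $\|v\|_\Sigma^2=v^T\Sigma v$, $\varphi(t)=\mathbb Ee^{it\epsilon_1}$ and $\zeta=\sqrt{(p/n)\log(en/p)}$. The letter $g$ denotes a standard Gaussian variable or vector, and $P_V$ is the orthogonal projection onto $V$. The class $SG(\sigma^2)$ consists of variables with $\mathbb Ee^{\lambda\epsilon}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$.

### 2.1 Main Results

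**Exact minimax error.** For $\alpha\in(0,1/2)$, let $s_\alpha>0$ be the unique solution of
$$\mathbb E\,\tau(s_\alpha g)=\alpha,\qquad\text{where}\quad \tau(u)=\frac{\sin(\min\{|u|,\pi/2\})}{1+\sin(\min\{|u|,\pi/2\})}. \tag{2}$$

**Theorem 1 (Robust Regression).** *Fix $\alpha\in(0,1/2)$ and $\delta\in(0,1/2)$. There is $K=K(\alpha,\delta)$ such that the following holds under response corruption with $\mathcal N(0,\sigma^2)$ noise, whenever $n\ge(2p\log(eR_0/\sigma))^K$. Let $x_0\neq0$ be any test point.*

*(a) An algorithm that is given $\sigma$, but not $\Sigma$, runs in time $n^{O(1)}$ and returns $\hat y_0$ and $\hat w$ such that, with probability at least $1-\delta$,*
$$\frac{|\hat y_0-\langle x_0,w^*\rangle|}{\|x_0\|_{\Sigma^{-1}}}\le(1+\delta)\frac{s_\alpha\sigma}{\sqrt{\log n}},\qquad \|\hat w-w^*\|_\Sigma\le(1+\delta)\frac{\sqrt2\,s_\alpha\sigma}{\sqrt{\log n}}.$$

*(b) For every estimator $\hat y_0$ there are $w^*$ and an adversary for which the first ratio is at least $(1-\delta)s_\alpha\sigma/\sqrt{\log n}$ with probability at least $1/2-\delta$.*

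**Remarks:** a) The constant is exact for prediction, and hence for each coefficient. For the whole vector it is within a factor $\sqrt2$.

b) We have $s_\alpha\sim\sqrt{\pi/2}\,\alpha$ as $\alpha\to0$, and $s_\alpha\asymp(1-2\alpha)^{-1}$ as $\alpha\to1/2$. At $\alpha=1/2$ the adversary can plant a second regression vector, so the breakdown point is optimal.

c) The exponent $K$ is large. The next theorem removes it when $\alpha$ is a small constant.

**Theorem 2 (Fast Estimator, Unknown Noise).** *There are absolute constants $c,C>0$ with the following property. Consider response corruption with $\alpha\le c$, $p\le cn$, and noise of any law in $SG(\sigma^2)$. Run Chirp (Algorithm 1) with a limit of $J$ rounds, where $\log_2(nR_0/\sigma)\le J\le n$. It takes time $O(np^2+npJ\log n)$, and with probability at least $1-2/n$,*
$$\|\hat w-w^*\|_\Sigma\le C\sigma\left(\zeta+\frac{\alpha\sqrt{\log(1/\alpha)}}{\sqrt{\log(2+\alpha/\zeta)}}\right).$$

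**Theorem 3 (Lower Bound for Every Design).** *Let $X$ be any matrix with $X^TX=nI$, let $\alpha\in(0,1)$, and let the noise be $\mathcal N(0,\sigma^2)$. For every estimator there are $w^*$ and $b$ with $\|b\|_0\le\alpha n$ such that, with probability at least $1/2$,*
$$\|\hat w-w^*\|\ge c\,\sigma\left(\sqrt{\frac pn}+\frac{\alpha}{\sqrt{\log(2+n\alpha^2/p)}}\right).$$

**Remarks:** a) For fixed small $\alpha$, the two bounds give the optimal rate $\sigma/\sqrt{\log(n/p)}$ for all $n\ge p/c$.

b) Chirp is not told $\alpha$, $\sigma$, $\Sigma$ or the noise law. Theorem 5 extends its guarantee to fixed designs.

**Leverage points and a corrupted majority.** For $\alpha\ge1/2$, in general only a list of answers can be expected.

**Theorem 4 (Any Fraction of Corruptions).** *Fix $\alpha\in(0,1)$, $\kappa>0$ and $\rho\in(0,1]$. There are $K$ and $C$, depending only on these, with the following property. Allow leverage corruption. Suppose that*

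- *the noise law is known, and $|\varphi(t)|\ge n^{\kappa-1/2}$ for $|t|\le T$;*
- *we are given $\hat\Sigma$, independent of the noise, with $\|\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}-I\|_F\le1/2$;*
- *$n\ge(2p\log(e+R_0T))^K$.*

*Then Chirp-LD (Algorithm 2) runs in time $n^{O(1)}$, and with probability at least $1-n^{-1/2}$:*

*(a) it returns at most $\lfloor1/(1-\alpha)\rfloor$ vectors, one of which satisfies $\|w-w^*\|_\Sigma\le C/T$;*

*(b) if the adversary is $\rho$-blurred, every returned vector satisfies this bound.*

**Remarks:** a) For Gaussian noise the error is $O(\sigma/\sqrt{\log n})$. The list size is optimal, and equals one when $\alpha<1/2$.

b) By part (b), any constant uncertainty about the covariates restores the breakdown point $1$. In particular, consistent regression is possible when an oblivious adversary shifts 99% of the covariates and responses.

c) For $\hat\Sigma$ one can take the sample covariance under response corruption. Under leverage corruption with small $\alpha$, one can take the robust estimate of Diakonikolas et al. (2016). Otherwise $\hat\Sigma$ is prior knowledge.

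| Paper | Corruptions depend on $X$ | Fraction $\alpha$ | Consistent | Polynomial time |
|---|---|---|---|---|
| Bhatia et al. (2017) | No | small constant | Yes | Yes |
| Suggala et al. (2019); d'Orsi et al. (2021) | No | $\to1$ | Yes | Yes |
| Bhatia et al. (2015); Dalalyan and Thompson (2019) | Yes | small | No | Yes |
| Diakonikolas et al. (2026) | Values, not positions | constant | Yes | No |
| **This paper** | Yes | $<1/2$ (list: $<1$) | Yes | Yes |

*Table 1: Guarantees for regression with corrupted responses. In the third and fourth rows the adversary also controls the noise of the corrupted points.*

## 3 Related Work

**Oblivious corruptions.** Consistency was established by Tsakonas et al. (2014), Bhatia et al. (2017) and Suggala et al. (2019). Optimal rates for the Huber estimator are due to d'Orsi et al. (2021). They also allow fixed designs, but then require independent symmetric errors. Diakonikolas et al. (2025a) give computational lower bounds in the noiseless case. In all of these models the outliers have no systematic relation to the covariates.

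**Corruptions that depend on the covariates.** With $X$ and $b$ fixed, (1) is the classical mean-shift outlier model (She and Owen, 2011; Nguyen and Tran, 2013; Dalalyan and Thompson, 2019). The error bounds proved for it do not vanish at constant $\alpha$. The lower bound of order $\alpha\sigma$ (Gao, 2020) concerns Huber contamination, where outliers need not carry noise.

The closest work on regression is Diakonikolas et al. (2026). There, a random $\alpha$ fraction of responses is replaced by draws from an arbitrary law depending on the covariate. They show that consistency is statistically possible, and give a statistical query lower bound against efficient algorithms with error $o(\alpha\sigma)$. Theorem 2 shows that this barrier disappears when corruptions are added to the responses, even at adversarial positions.

List-decodable regression (Karmalkar et al., 2019; Raghavendra and Yau, 2020) tolerates any $\alpha<1$, with an error proportional to $\sigma$. The lower bound of Diakonikolas et al. (2021b) suggests that $K$ in Theorem 4(a) must grow as $\alpha\to1$.

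**Mean estimation.** That ignorance of the noise permits consistency at a logarithmic rate is known for a Gaussian mean. Cai and Jin (2010) and Kotekal and Gao (2025) use Fourier methods in one dimension. Diakonikolas et al. (2025b) and Kalavasis et al. (2026) give efficient algorithms in high dimension. We borrow the Fourier viewpoint from this line of work, for both upper and lower bounds. Its algorithms do not apply to regression, where each sample reveals a different projection of $w^*$ and the adversary can tailor the corruption to that projection.

**Tools.** Fitting a slope through the characteristic function of the residuals goes back to Chambers and Heathcote (1981). We also use the polynomial filter of Diakonikolas et al. (2018), dimension reduction by low-degree influences (Diakonikolas et al., 2021a), pairwise tests (Birgé, 1983), a selection rule in the style of Goldenshluger and Lepski (2011), and a Riesz–Boas interpolation formula (Boas, 1954). We prove the forms that we need.

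## 4 Chirp Algorithm

Center and whiten the covariates, so that $\sum_jx_j=0$ and $\frac1n\sum_jx_jx_j^T=I$. Centering shifts the noise by a constant, which leaves $|\varphi|$ unchanged. For $L\ge1$, call the design *$L$-spread* if
$$\frac1n\sum_j\langle x_j,v\rangle^2\,\mathbf 1\{|\langle x_j,v\rangle|>L\}\le10^{-4}\quad\text{for all unit }v.$$
Gaussian designs are $L$-spread with high probability for an absolute constant $L$. Define
$$Z(w,t)=\frac1n\sum_je^{it(y_j-\langle x_j,w\rangle)},\qquad G(w,t)=\frac1n\sum_jx_je^{it(y_j-\langle x_j,w\rangle)}.$$

**Updating $w$.** When $t\|w-w^*\|$ is small, $Z\approx\varphi(t)$ and $G\approx it\varphi(t)(w^*-w)$. The unknown factor $\varphi(t)$ cancels in the ratio $G/Z$.

**Updating $t$.** The estimate at one frequency is accurate enough to start the next octave. Since $\varphi$ may have zeros, we try several frequencies in each octave. Let $M$ be a power of two in $[\log n,2\log n]$, and put
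$$t_l=\frac{2^{l-1}}{200LR_0},\qquad \mathcal T_l=\{t_l(1+k/M):0\le k\le M\}.$$
Let $\theta=C_0\zeta$, where $C_0$ is a large absolute constant.

**Algorithm 1 (Chirp).**

1. Set $w\leftarrow0$.
2. For $l=1,\dots,J$:
   - Choose $t\in\mathcal T_l$ maximizing $|Z(w,t)|$, and call the maximum $z_l$. If $z_l<5000L\theta$, leave the loop.
   - Repeat $\lceil\log n\rceil$ times: $w\leftarrow w+t^{-1}\operatorname{Im}\big(G(w,t)/Z(w,t)\big)$.
   - Record $w_l=w$ and $e_l=4\theta/(t_lz_l)$.
3. Among the recorded rounds, return the $w_l$ minimizing $A_l=e_l+\max_{k\ge l}(\|w_l-w_k\|-e_k)_+$. Return $0$ if no round was recorded.

## 5 Analysis

Theorem 2 follows from a statement about fixed designs and arbitrary noise. Write $\Phi_l=\max_{t\in\mathcal T_l}|\varphi(t)|$.

**Theorem 5 (Chirp for Fixed Designs).** *Let the design be centered, whitened and $L$-spread. Suppose $\|w^*\|\le R_0$, $\alpha\le1/100$, $J\le n$, and*
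$$\frac1n\sum_{j\in B}|\langle x_j,v\rangle|\le\nu\le10^{-4}/L\quad\text{for all unit }v.$$
*With probability at least $1-1/n$, for every $l\le J$ such that $\min_{k\le l}\Phi_k\ge10^4L\theta$,*
$$\|\hat w-w^*\|\le\frac{16\nu+32\,\theta/\Phi_l}{t_l}.$$

*Proof.* Put $v=t(w^*-w)$ and $a_j=\langle x_j,v\rangle$. Then $\mathbb EZ=\varphi(t)\bar Z$ and $\mathbb EG=\varphi(t)\bar G$, where
$$\bar Z=\frac1n\sum_je^{ia_j+itb_j},\qquad \bar G=\frac1n\sum_jx_je^{ia_j+itb_j}.$$

**Sampling error.** For a unit vector $u$, we have $u^T(G-\mathbb EG)=\frac1n\sum_j\beta_j\langle x_j,u\rangle e^{ia_j}$. The coefficients $\beta_j=e^{itb_j}(e^{it\epsilon_j}-\varphi(t))$ are independent, centered and bounded by 2. By Cauchy–Schwarz, this sum is 2-Lipschitz in each of $u$ and $v$. The same holds for $Z-\mathbb EZ$ as a function of $v$. Apply Hoeffding's inequality on nets of mesh $\sqrt{p/n}$, with a union bound over the $J(M+1)$ frequencies. With probability at least $1-1/n$,
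$$|Z-\varphi\bar Z|\le\theta,\qquad |u^T(G-\varphi\bar G)|\le\theta \tag{3}$$
for all these frequencies, all unit $u$ and all $\|v\|\le1$.

**One step.** Suppose $\|v\|\le\eta_0:=1/(100L)$. Then $|\bar Z-1|\le\|v\|+2\alpha\le0.03$, so
$$\big||Z|-|\varphi|\big|\le0.03|\varphi|+\theta. \tag{4}$$
Since $|e^{ia}-1-ia|\le|a|\min\{|a|/2,2\}$, Cauchy–Schwarz and spreadness give
$$|u^T(\bar G-iv)|\le\|v\|\,(L\|v\|/2+0.02)+2\nu\le\|v\|/40+2\nu.$$
If $|\varphi|\ge100\theta$, then $|Z/\varphi-1|\le0.04$. The next iterate therefore satisfies
$$\|v^+\|=\|v-\operatorname{Im}(G/Z)\|\le\frac{0.065\|v\|+2\nu+\theta/|\varphi|}{0.96}\le\frac{\|v\|}{10}+3\nu+\frac{2\theta}{|\varphi|}. \tag{5}$$

**Induction.** We claim that round $l$ starts with $2t_l\|w-w^*\|\le\eta_0$. This holds for $l=1$. If round $l$ is recorded, (4) gives $|\varphi(t)|\ge0.9z_l$ at the chosen frequency. Then (5) keeps $\|v\|\le\eta_0$, and after the inner iterations
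$$t_l\|w_l-w^*\|\le4\nu+4\theta/z_l\le\eta_0/4.$$
This proves the claim for $l+1$. Also, by (4), a round with $\Phi_l\ge10^4L\theta$ has $z_l\ge\Phi_l/2$, so it is recorded if it is reached.

**Selection.** Put $E_l=4\nu/t_l+e_l$, so that $\|w_l-w^*\|\le E_l$. The triangle inequality gives $A_l\le2E_l$. Let $\hat l$ be the selected round. If $\hat l\ge l$, its error is at most $4\nu/t_l+A_{\hat l}\le3E_l$. If $\hat l<l$, its error is at most
$$\|w_{\hat l}-w_l\|+E_l\le A_{\hat l}+e_l+E_l\le4E_l.\qquad\blacksquare$$

To apply Theorem 5 with an unknown noise law, we show that a sub-Gaussian characteristic function cannot be very small on a whole octave.

**Lemma 6.** *Let $\epsilon\in SG(\sigma^2)$, let $m\ge1$ be an integer, and let $0<t\le\sqrt m/(16\sigma)$. Then $\max_{0\le k\le m}|\varphi(t(1+k/m))|\ge16^{-m}$.*

*Proof.* Interpolate $\varphi$ at these $m+1$ points and evaluate the interpolant at $0$. The $k$-th Lagrange coefficient has modulus at most $\binom{2m}m\binom mk$, and these sum to at most $8^m$. The interpolation error is at most
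$$\mathbb E\frac{(2t|\epsilon|)^{m+1}}{(m+1)!}\le8^{-m-1}\,\mathbb Ee^{16t|\epsilon|}\le2\cdot8^{-m-1}e^{m/2}\le\frac12.$$
Since $\varphi(0)=1$, the maximum is at least $8^{-m}/2$. $\blacksquare$

*Proof of Theorem 2.* We may take $\Sigma=I$. A $k\times p$ standard Gaussian matrix has norm above $\sqrt k+\sqrt p+s$ with probability at most $e^{-s^2/2}$. For fixed $\beta$, a union bound over all $S$ with $|S|\le\beta n$ gives, with probability at least $1-n^{-2}$,
$$\|X_S\|^2/n\le C\big(\beta\log(e/\beta)+\zeta^2\big).$$
As $p\le cn$, centering and whitening change only the constant, and change norms by at most a factor 2.

At most $n/L^2$ points have $|\langle x_j,v\rangle|>L$. So the case $\beta=L^{-2}$ gives spreadness for a large absolute $L$. The case $\beta=\alpha$ and Cauchy–Schwarz allow $\nu=C(\alpha\sqrt{\log(1/\alpha)}+\zeta)$.

Let $m$ be the largest power of two with $16^m\le16\sqrt{1+\nu/\zeta}$. It divides $M$, and $m\asymp\log(2+\nu/\zeta)$. Take the last $l$ with $t_l\le\sqrt m/(16\sigma)$. By Lemma 6, $\Phi_k\ge16^{-m}\ge10^4L\theta$ for all $k\le l$, provided $c$ is small. Theorem 5 bounds the error by $C\sigma(\nu+\zeta)/\sqrt m$. $\blacksquare$

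**Discussion.** The proof never shows that the outliers cancel. Their influence on $v=t(w^*-w)$ is bounded in the worst case, and the gain comes from dividing by $t$.

## 6 Consistent Regression for Any Fraction of Corruptions

For large $\alpha$ the outliers can overwhelm $G$, so local updates fail. We replace them by an exhaustive search in a subspace of constant dimension.

Change coordinates so that $\hat\Sigma=I$. A filter that reads only the covariates (Lemma 8) produces weights $\omega_j\in[0,1]$. The algorithm works with
$$S(t,z)=\frac1n\sum_j\omega_je^{it\bar y_j-i\langle x_j,z\rangle},\qquad \hat S(t,z)=\frac1{n\varphi(t)}\sum_j\omega_je^{ity_j-i\langle x_j,z\rangle}.$$
The second quantity is an observable, unbiased estimate of the first. Lemma 9 shows that, on a ball of constant radius, $S(t,\cdot)$ decays like a Gaussian away from a computable subspace of constant dimension. Every peak of $|S(t,\cdot)|$ in the ball therefore lies near that subspace.

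Fix the constants
$$N=\Big\lfloor\frac1{1-\alpha}\Big\rfloor,\quad \eta=\frac{1-\alpha-\frac1{N+1}}{8N+8},\quad m=\lceil\eta^{-2}\rceil,\quad A=\frac4\rho\sqrt{\log\frac1\eta},$$
$$d_0=1+\sqrt{2\log(1/\eta)},\qquad H=\lceil d_0\sqrt{m/\eta}\rceil,\qquad R=mHA.$$
Note that $H\ge N+1$. Let
$$\psi(s)=\cos^{2m}(s/2)=\sum_{|k|\le m}\pi_ke^{iks}.$$
The $\pi_k$ are nonnegative and sum to one. Also $\pi_0\le\eta$ and $1-\psi(s)\le ms^2/4$.

At frequency $t$, put $\psi_j(w)=\psi(t(\bar y_j-\langle x_j,w\rangle))$. The *gain* of $w$ over a list $\mathcal L'$ measures the points that $w$ fits and $\mathcal L'$ does not:
$$\Gamma(w\mid\mathcal L')=\frac1n\sum_j\omega_j\psi_j(w)\prod_{w'\in\mathcal L'}(1-\psi_j(w')).$$
Expanding the product writes $\Gamma$ as a linear combination of values $S(kt,z)$ with $|k|\le(|\mathcal L'|+1)m$. The coefficients have total modulus at most $2^{|\mathcal L'|}$. Substituting $\hat S$ for $S$ gives an estimate $\hat\Gamma$.

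**Algorithm 2 (Chirp-LD).** Compute $\omega$. Set $\mathcal L\leftarrow\{0\}$ and $r\leftarrow R_0$. While $r\ge R/T$, put $t=A/r$ and do the following.

1. **Propose.** For each $w\in\mathcal L$ and $t'\in\{Ht,2Ht,\dots,mHt\}$, compute the subspace $V$ of Lemma 9 at $(t',t'w)$. Form the candidates $w+v/t'$, with $v$ in a 1-net of the ball of radius $R$ in $V$.
2. **Select.** Start from $\mathcal L'=\emptyset$. While some candidate has $\hat\Gamma(w\mid\mathcal L')\ge\frac1{N+1}+2\eta$, add it to $\mathcal L'$.
3. Set $\mathcal L\leftarrow\mathcal L'$ and $r\leftarrow r/2$.

Return $\mathcal L$.

Appendix A proves Theorem 4. Appendix B adds a final round of pairwise tests, again in a subspace of constant dimension, which yields the sharp constant in Theorem 1.

## 7 Regression with Heavy-tailed Noise

Theorem 5 makes no moment assumption. Its rate depends on the decay of $\varphi$, so common heavy-tailed laws give faster rates than Gaussian noise.

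**Corollary 7.** *In the setting of Theorem 2, drop the sub-Gaussian assumption and put $\nu=\alpha\sqrt{\log(1/\alpha)}$. With probability at least $1-2/n$, the same algorithm has error at most*

*(a) $C\sigma\big(\zeta+\nu/\log(2+\nu/\zeta)\big)$ for Cauchy noise of scale $\sigma$;*

*(b) $C\sigma\big(\zeta+\sqrt{\nu\zeta}\big)$ for Laplace noise of scale $\sigma$.*

*In contrast, if $\varphi$ has bounded support, no estimator is consistent for any fixed $\alpha>0$.*

*Proof.* In (a), $\varphi(t)=e^{-\sigma|t|}$. Apply Theorem 5 at the last $t_l\le\log(2+\nu/\zeta)/(2\sigma)$. In (b), $\varphi(t)=(1+\sigma^2t^2)^{-1}$. Apply it at the last $t_l\le\sqrt{1+\nu/\zeta}/\sigma$. The final claim is proved in Appendix B.2. $\blacksquare$

## 8 Conclusion

Efficient and consistent robust regression does not require an adversary who is ignorant of the covariates. Ignorance of the noise is enough. With Gaussian noise the price is a logarithmic rate, whose constant we determined.

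Several questions remain. Theorems 1 and 4 need the noise law and a large polynomial sample size, while Theorem 2 needs small $\alpha$. We do not know the best breakdown point when the noise law is unknown. Our lower bounds do not cover blurred adversaries, against whom faster rates may be possible. Finally, the constants are not optimized, and we have not tested the algorithms empirically.

## Appendix A: Proof of Theorem 4

**Notation.** In the coordinates of Section 6, $\|\Sigma-I\|_F\le1/2$. For a function $q$ on $\mathbb R^p$, put $\|q\|^2=\mathbb E|q(g)|^2$. Given $R$ and $\eta$, choose a constant degree $d\ge1$ such that
$$2\sqrt\Lambda\,\frac{(2R^2)^{d/2}}{\sqrt{d!}}\le\frac\eta4,\qquad\text{where }\Lambda=3^{d+1}/\eta. \tag{6}$$
Let $h_1,\dots,h_D$ be the orthonormal Hermite polynomials of degree at most $d$. Then $D\le(p+1)^d$. Define
$$\mathcal M_{t,z}(q)=\frac1n\sum_j\omega_jq(x_j)e^{it\bar y_j-i\langle x_j,z\rangle}.$$
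Obtain $\hat{\mathcal M}_{t,z}$ by replacing $e^{it\bar y_j}$ with $e^{ity_j}/\varphi(t)$. Thus $S(t,z)=\mathcal M_{t,z}(1)$.

The exponent $K$ is chosen last. We write $o(1)$ for a quantity that falls below any prescribed constant once $K$ is large.

### A.1 Intermediate Results

**Moments of the clean covariates.** Gaussian hypercontractivity gives $\mathbb Eq^4\le9^d(\mathbb Eq^2)^2$ for real polynomials of degree at most $d$. Take an orthonormal basis of these polynomials for $\mathcal N(0,\Sigma)$. Its empirical Gram matrix has expected squared Frobenius distance at most $9^dD^2/n$ from $I$. So, except with that probability, all such $q$ satisfy
$$\frac1n\sum_jq(x_j^\circ)^2\le2\,\mathbb E_{\mathcal N(0,\Sigma)}q^2\le3^{d+1}\|q\|^2. \tag{7}$$
The second inequality uses Cauchy–Schwarz and hypercontractivity. Here the likelihood ratio of $\mathcal N(0,\Sigma)$ to $\mathcal N(0,I)$ has second moment $\det(I-(\Sigma-I)^2)^{-1/2}\le\sqrt{4/3}$.

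**Lemma 8 (Filter).** *Under (7), one can compute $\omega\in[0,1]^n$ from the covariates, in time $n^{O(1)}$, such that $\sum_{j\notin B}(1-\omega_j)\le\eta n$ and*
$$\frac1n\sum_j\omega_j|q(x_j)|^2\le\Lambda\|q\|^2\quad\text{whenever }\deg q\le d. \tag{8}$$

*Proof.* Start from $\omega\equiv1$. If (8) fails, an eigenvector computation finds a real violating $q$. Multiply each positive $\omega_j$ by $1-q(x_j)^2/\max_{k:\omega_k>0}q(x_k)^2$. This sets one more weight to zero, so there are at most $n$ steps. By (7), clean points account for at most an $\eta$ fraction of the weight removed in each step. $\blacksquare$

**Uniform deviations.** The algorithm uses a deterministic set of $O(\log(e+R_0T))$ frequencies in $[-T,T]$. A round moves a vector by at most $mr$, so all candidates have norm at most $2mR_0$. Hence every argument $z$ below satisfies $\|z\|_\Sigma\le\bar R:=n(1+R_0T)$.

Condition on everything but the noise. By (8), $\hat{\mathcal M}_{t,z}(h_k)-\mathcal M_{t,z}(h_k)$ is an average of independent centered terms whose bounds have mean square at most $4\Lambda/|\varphi(t)|^2$. It is also $2\Lambda/|\varphi(t)|$-Lipschitz in $z$. Hoeffding's inequality on a net gives, with probability at least $1-1/n$ and uniformly in these $t$ and $z$,
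$$\sum_{k\le D}|\hat{\mathcal M}_{t,z}(h_k)-\mathcal M_{t,z}(h_k)|^2\le C\Lambda Dp\log(n\bar R)\,n^{-2\kappa}=o(1). \tag{9}$$
The same net argument over the clean covariates gives, uniformly in $z$,
$$\frac1n\sum_je^{i\langle x_j^\circ,z\rangle}=e^{-\|z\|_\Sigma^2/2}+o(1). \tag{10}$$
For a blurred adversary, condition on $(u,b)$ and let $I=\{j:\|u_j\|_{\Sigma^{-1}}\le n\}$. The argument over the $\xi_j$ gives
$$\Big|\frac1n\sum_{j\in I}e^{itb_j+i\langle x_j,z\rangle}\Big|\le e^{-\rho^2\|z\|_\Sigma^2/2}+o(1). \tag{11}$$
The Lipschitz constants in (10) and (11) are $O(n)$, because with probability at least $1-1/n$ all the Gaussian vectors have $\Sigma^{-1}$-norm at most $n/2$. On that event, points outside $I$ have $\|x_j\|\ge n/4$, so (8) gives $\frac1n\sum_{j\notin I}\omega_j\le16\Lambda p/n^2$.

The first inequality of (7), and the events (10) and (11), do not depend on the choice of coordinates. So $\hat\Sigma$ may depend on the covariates. All these events hold together with probability at least $1-n^{-1/2}$, and we assume them from now on.

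**Lemma 9 (Subspace).** *Given $(t,z)$ as above, one can compute in time $n^{O(1)}$ a subspace $V$, of dimension bounded in terms of $R$ and $\eta$, such that*
$$\big|S(t,z+v)-e^{-\|v-P_Vv\|^2/2}\,S(t,z+P_Vv)\big|\le\eta\quad\text{for all }\|v\|\le R.$$
*The same inequality holds for every subspace containing $V$.*

*Proof.* Drop the subscripts $t,z$. Put $f=\sum_k\mathcal M(h_k)h_k$ and $\hat f=\sum_k\hat{\mathcal M}(h_k)h_k$. Then $\mathcal M(q)=\mathbb E[fq]$ when $\deg q\le d$, where expectations are over $g$. By (8), $\|f\|\le\sqrt\Lambda$. By (9), $\|\hat f-f\|=o(1)$.

Let $e_v(x)=e^{-i\langle x,v\rangle}$, so that $S(t,z+v)=\mathcal M(e_v)$. The function $e_v$ differs from its Taylor polynomial of degree $d-1$ by at most $|\langle x,v\rangle|^d/d!$. This bound has norm at most $(2R^2)^{d/2}/\sqrt{d!}$. Using (8) for the remainder under $\mathcal M$, and then (6), we obtain
$$|S(t,z+v)-\mathbb E[\hat fe_v]|\le\eta/4+o(1)\le\eta/3. \tag{12}$$

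Let $Q=\operatorname{Re}\mathbb E[\nabla\hat f\,(\nabla\hat f)^*]$, which can be computed from the Hermite coefficients. Its trace is at most $d\|\hat f\|^2\le2d\Lambda$. Let $V$ be spanned by the eigenvectors with eigenvalue above $\eta^2/9$. Then $\dim V\le18d\Lambda/\eta^2$.

Write $v=P_Vv+su$, with $u$ a unit vector orthogonal to $V$. (If $v\in V$ there is nothing to prove.) Let $\bar f$ be the Gaussian average of $\hat f$ along $u$. The Gaussian Poincaré inequality gives $\|\hat f-\bar f\|^2\le u^TQu\le\eta^2/9$. By independence of orthogonal coordinates,
$$\mathbb E[\bar fe_v]=e^{-s^2/2}\,\mathbb E[\hat fe_{P_Vv}].$$
Combine these two facts with (12) at $v$ and at $P_Vv$. The argument used only $u^TQu\le\eta^2/9$, so it applies to larger subspaces too. $\blacksquare$

### A.2 Main Argument

We show by induction that $|\mathcal L|\le N$ and that some $w\in\mathcal L$ has $\|w-w^*\|\le r$. This is true initially. Consider one round, with $t=A/r$.

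**A good candidate is proposed.** Since $\psi\ge0$ and $b_j=0$ outside $B$,
$$\sum_k\pi_kS(kHt,kHt\,w^*)=\frac1n\sum_j\omega_j\psi(Htb_j)\ge1-\alpha-\eta.$$
The term $k=0$ is at most $\eta$, and the terms $\pm k$ are conjugate. So some $t'=kHt$ with $1\le k\le m$ has $|S(t',t'w^*)|\ge1-\alpha-2\eta\ge2\eta$.

The vector $v=t'(w^*-w)$ has norm at most $R$. Lemma 9 and $|S|\le1$ give $e^{-\|v-P_Vv\|^2/2}\ge\eta$. Hence some candidate $w'$ satisfies $\|w'-w^*\|\le d_0/(Ht)$. By the first inequality of (7), applied to a linear function,
$$\frac1n\sum_{j\notin B}(1-\psi_j(w'))\le\frac m4\cdot\frac{3d_0^2}{H^2}\le\eta. \tag{13}$$

**Far candidates fit few clean points.** Call a candidate $w$ *far* if $\|w-w^*\|>r/2$. Then $\|kt(w^*-w)\|_\Sigma^2\ge A^2/8$ for $k\ne0$. Since $e^{-\rho^2A^2/16}=\eta$, expanding $\psi$ and using (10) gives
$$\frac1n\sum_{j\notin B}\psi_j(w)\le\frac1n\sum_j\psi(t\langle x_j^\circ,w^*-w\rangle)\le\pi_0+\eta+o(1)\le3\eta. \tag{14}$$

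**The list stays short.** While $|\mathcal L'|\le N$, (9) gives $|\hat\Gamma-\Gamma|\le\eta$. So each accepted candidate has gain above $1/(N+1)$. The gains telescope to
$$\frac1n\sum_j\omega_j\Big(1-\prod_{w\in\mathcal L'}(1-\psi_j(w))\Big)\le1.$$
Therefore at most $N$ candidates are accepted.

**A near candidate is accepted.** Suppose every member of $\mathcal L'$ is far. Lemma 8, (13) and (14) give
$$\Gamma(w'\mid\mathcal L')\ge1-\alpha-(3N+2)\eta>\frac1{N+1}+3\eta.$$
So the selection cannot have stopped. This completes the induction. At the end $r<R/T$, which proves (a).

For (b), expanding $\psi$ and using (11) shows that a far candidate has $\frac1n\sum_j\omega_j\psi_j(w)\le3\eta$. Its gain is below $1/(N+1)$, so it is never accepted.

Each round has a constant number of candidates, and $D\le n$. The running time is therefore $n^{O(1)}$. $\blacksquare$

## Appendix B: Proof of Theorem 1

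Rescale so that $\sigma=1$.

### B.1 Upper Bound

**Lemma 10 (Test Functions).** *Let $s_\alpha<s_1<\bar s$. There are $\gamma>0$, an integer $M$, and real odd trigonometric polynomials $c_1,\dots,c_M$ of period $2\pi M$, such that $h(u)=\sum_kc_k(u)\sin(ku/M)$ satisfies*
$$h(u)+\sum_k|c_k(u)|\le1\ \text{ for all }u,\qquad \mathbb Eh(sg)\ge\alpha+3\gamma\ \text{ for }s\in[s_1,\bar s].$$

*Proof.* Take a small $\beta>0$ and an integer $M\ge\beta^{-2}$. For $u\in[\beta,1/\beta]$, put $\lambda(u)=\min\{1,\pi/(2u)\}$ and
$$c_k(u)=\frac{(1-|M\lambda(u)-k|)_+}{1+|\sin(ku/M)|}.$$
The numerators sum to one, so
$$\sum_k|c_k(u)|\,(1+|\sin(ku/M)|)\le1. \tag{15}$$
Whenever $c_k(u)\ne0$, we have $|ku/M-\min\{u,\pi/2\}|\le\beta$. Hence $h\ge\tau-\beta$ on this interval.

Multiply each $c_k$ by a continuous cutoff in $[0,1]$ that is supported on $[\beta,1/\beta]$ and equals one on $[2\beta,1/(2\beta)]$. Extend it to be odd with period $2\pi M$. Multiply by $1-\beta$, and approximate uniformly within $\beta/(2M)$ by an odd trigonometric polynomial.

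Now (15) holds for all $u$, which gives the first claim and $|h|\le1$. Also $h\ge\tau-3\beta$ for $2\beta\le|u|\le1/(2\beta)$. Since $\mathbb E\tau(sg)\ge\mathbb E\tau(s_1g)>\alpha$ on $[s_1,\bar s]$, the second claim holds for small $\beta$. $\blacksquare$

**Localization.** Fix a small $\kappa>0$ and put $T^2=(1-2\kappa)\log n$. Whiten by the sample covariance. Then $\|\Sigma-I\|_F=o(1)$ with probability $1-o(1)$, and the filter leaves $\omega\equiv1$. For large $K$, Theorem 4 applies and returns a single $w_0$. The vector $v^*=T(w^*-w_0)$ has norm at most a constant $R_1$.

Choose $s_\alpha<s_1<s_2$ close to $s_\alpha$. Enlarge $R_1$ to exceed $s_2$, and apply Lemma 10 with $\bar s=2R_1$.

**Pairwise tests.** Put $a_j=T(\bar y_j-\langle x_j,w_0\rangle)$, so that $a_j=\langle x_j,v^*\rangle$ outside $B$. For $v,v'$ in the ball of radius $R_1$, define
$$W(v,v')=\frac1n\sum_j\sum_{k=1}^Mc_k\Big(\tfrac12\langle x_j,v-v'\rangle\Big)\sin\Big(\tfrac kM\big(a_j-\tfrac12\langle x_j,v+v'\rangle\big)\Big).$$
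This is a fixed linear combination of values $S(t,tw_0+z)$, where $t=\pm kT/M$ and $z$ is a fixed linear combination of $v$ and $v'$. So $W$ is $O(1)$-Lipschitz. By (9), applied to these frequencies, its plug-in estimate satisfies $\hat W=W+o(1)$ uniformly. Since the $c_k$ are odd, $\hat W(v,v')=-\hat W(v',v)$.

Take $v=v^*$ and put $u_j=\frac12\langle x_j,v^*-v'\rangle$. A clean point contributes $h(u_j)$. A corrupted point contributes at least $-\sum_k|c_k(u_j)|\ge h(u_j)-1$. As $h$ is a trigonometric polynomial, (10) gives
$$W(v^*,v')\ge\frac1n\sum_jh(u_j)-\alpha\ge3\gamma-o(1)\quad\text{if }\|v^*-v'\|_\Sigma\ge2s_1. \tag{16}$$

**Reducing the dimension.** Apply Lemma 9 at each of the $2M$ points $(t,tw_0)$, with a sufficiently large constant radius and small constant tolerance. This may enlarge $d$ and $K$. Let $V$ be the span of the resulting subspaces and $x_0$.

The approximation of $S(t,tw_0+z)$ in Lemma 9 depends only on $P_Vz$ and $\|z-P_Vz\|$. Hence, for every orthogonal map $O$ that fixes $V$ pointwise,
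$$|W(Ov,Ov')-W(v,v')|\le\gamma. \tag{17}$$
Choose a unit vector $e\perp V$, or $e=0$ if $V=\mathbb R^p$. Put $U=V+\mathbb Re$. The two vectors
$$v_\pm=P_Vv^*\pm\|v^*-P_Vv^*\|\,e$$
lie in $U$, and each is the image of $v^*$ under such a map.

**The estimator.** Let $\mathcal E$ be a net of small constant mesh $\beta$ for the ball of radius $R_1$ in $U$. It has constant size. Let $\mathcal C$ consist of those $v\in\mathcal E$ for which $\hat W(v,v')>0$ whenever $v'\in\mathcal E$ and $\|v-v'\|>2s_2$.

By antisymmetry, $\mathcal C$ has diameter at most $2s_2$. By (16), (17) and the Lipschitz bound, $\mathcal C$ contains the net points nearest to $v_+$ and to $v_-$.

Since $x_0\in V$, we have $\langle x_0,v_\pm\rangle=\langle x_0,v^*\rangle$. Let $\hat y_0$ be the midpoint of the range of $\langle x_0,w_0+v/T\rangle$ over $v\in\mathcal C$. Its error is at most $(s_2+\beta)\|x_0\|/T$.

By Jung's theorem, a Euclidean set of diameter $2s_2$ lies in a ball of radius $\sqrt2s_2$. Let $v_c\in U$ be the center of the smallest ball containing $\mathcal C$, and put $\hat w=w_0+P_Vv_c/T$. Then
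$$T\|\hat w-w^*\|=\|P_Vv_c-v^*\|\le\max_\pm\|v_c-v_\pm\|\le\sqrt2s_2+\beta.$$
Taking $\kappa$, $s_2-s_\alpha$ and $\beta$ small proves (a). $\blacksquare$

### B.2 Lower Bound

Write $\hat\mu(t)=\int e^{ity}\mu(dy)$.

**Lemma 11.** *For $T>0$ there are probability measures $\mu_u$, $u\in\mathbb R$, such that $\mu_{-u}$ is the reflection of $\mu_u$ and $\mu_u(\{u\})\ge1-\tau(Tu)$. Moreover, $\operatorname{Im}\hat\mu_u$ vanishes on $[-T,T]$ and is $(\pi/T)$-Lipschitz on $\mathbb R$.*

*Proof.* Let $u\ge0$. If $Tu\ge\pi/2$, take $\mu_u=(\delta_u+\delta_{-u})/2$. Otherwise put $\lambda_k=(k+\frac12)\pi/T$ for $k\ge0$. The functions $\sin(\lambda_kt)$ form an orthogonal basis for the odd functions on $[-T,T]$. Computing coefficients gives, on that interval,
$$\sin(ut)=\sum_{k\ge0}(-1)^kd_k\sin(\lambda_kt),\qquad d_k=\frac{2u\cos(Tu)}{T(\lambda_k^2-u^2)}\ge0.$$
The series converges uniformly on $\mathbb R$. Setting $t=T$ gives $\sum_kd_k=\sin(Tu)$. The sum of the series is continuous and changes sign under $t\mapsto t+2T$, so it is $u$-Lipschitz on $\mathbb R$. The measure
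$$\mu_u=\frac{\delta_u+\sum_kd_k\,\delta_{(-1)^{k+1}\lambda_k}}{1+\sin(Tu)}$$
has the stated properties. $\blacksquare$

We may take $\Sigma=I$ and $\|x_0\|=1$. Fix $s<s_\alpha$ and $\kappa>0$, and put $T^2=(1+\kappa)\log n$. Choose $\beta>0$ with $\mathbb E\tau(sg)+\beta<\alpha$. The two hypotheses are $w^\pm=\pm sx_0/T$. Put $u_j=\langle x_j,w^+\rangle$.

Under $w^\pm$, the adversary draws the $\bar y_j$ independently from
$$(1-\beta)\mu_{\pm u_j}+\beta\,\mathrm{Cauchy}(0,1).$$
Points are corrupted independently, each with probability at most $\mathbb E\tau(sg)+\beta$. So the budget is exceeded with probability $o(1)$. In that case the adversary does nothing, which changes the law of the data by $o(1)$.

Given $X$, let $F$ be the difference between the two densities of $y_j$. Each density is at least $c\beta/(1+y^2)$, and $\hat F(t)=2i(1-\beta)e^{-t^2/2}\operatorname{Im}\hat\mu_{u_j}(t)$. By Plancherel and Lemma 11, their $\chi^2$ divergence is at most
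$$\frac C\beta\int(1+y^2)F(y)^2\,dy\le\frac C\beta\int\big(|\hat F|^2+|\hat F'|^2\big)\,dt\le\frac C\beta\int_T^\infty(1+t^2)e^{-t^2}dt=o(1/n).$$
The two laws of the data are therefore $o(1)$ apart in total variation. Under one of them, any estimator errs by at least $s/T$ with probability at least $1/2-o(1)$. Taking $s$ near $s_\alpha$ and $\kappa$ small proves (b). $\blacksquare$

For the last claim of Corollary 7, suppose $\varphi$ vanishes outside a fixed interval $[-T,T]$. Use the same construction with this $T$. The two densities then coincide, so the error $s/T$ persists as $n\to\infty$.

## Appendix C: Proof of Theorem 3

Take $\sigma=1$, and let $f_0$ be the standard normal density. Put $a=\alpha/30$ and $T^2=C_1\log(2+n\alpha^2/p)$, for a large absolute constant $C_1$. We make exponentially many regression vectors produce nearly the same law.

**A kernel.** Fix a real even Schwartz function $k$ with $0\le\hat k\le1$ and $\hat k=1$ on $[-2,2]$. Put
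$$k_T(y)=Tk(Ty)e^{-y^2},\qquad q(y)=\frac T{\pi(1+T^2y^2)}.$$
For an absolute constant $A\ge1$,
$$\sup_{|s|\le1/T}|k_T''(y-s)|\le AT^2q(y). \tag{18}$$

Let $F=f_0-k_T*f_0$. Since $\hat k_T(t)=\mathbb E\,\hat k((t+\sqrt2g)/T)$, we have $0\le1-\hat k_T\le1$ everywhere, and $1-\hat k_T\le2e^{-T^2/4}$ on $[-T,T]$. Fourier inversion gives $\|F''\|_\infty\le Ce^{-T^2/4}$. The convolution formula gives
$$|F''(y)|\le C\sup_se^{-s^2-0.45(y-s)^2}\le Ce^{-0.3y^2}.$$
Combining these two bounds with exponents $0.1$ and $1.9$ yields
$$\int\frac{\sup_{|s|\le1}|F''(y-s)|^2}{f_0(y)}\,dy\le Ce^{-T^2/40}. \tag{19}$$

**The adversary.** Put $\beta=a/(AT^2)$. For $0<|u|\le1/T$, let $\pi_u$ be the mean-zero law on the two points $u$ and $-\operatorname{sgn}(u)\min\{\beta/|u|,1/T\}$. For other $u$, let $\pi_u=\delta_0$. In all cases $\pi_u$ is supported on $[-1/T,1/T]$, has variance at most $\beta$, and satisfies
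$$1-\pi_u(\{u\})\le u^2/\beta+T|u|.$$
Define
$$m_u=(1-a)\pi_u+aq-(1-a)(\pi_u-\delta_0)*k_T.$$
Taylor's theorem and (18) give $|(\pi_u-\delta_0)*k_T|\le aq$, so $m_u$ is a probability measure. Moreover,
$$(m_u-m_0)*f_0=(1-a)(\pi_u-\delta_0)*F,\qquad m_0*f_0\ge f_0/2.$$
Taylor's theorem and (19) now give, for large $C_1$,
$$\chi^2(m_u*f_0\,\|\,m_0*f_0)\le C\alpha^2e^{-T^2/40}\le\frac p{10n}. \tag{20}$$

**Fano's inequality.** Put $r=a/(\sqrt A\,T)$. Draw $w^*$ uniformly from an $(r/8)$-separated subset of the ball of radius $r$, of size at least $8^p$. Given $w^*$, draw the $\bar y_j$ independently from $m_{\langle x_j,w^*\rangle}$.

The expected fraction of corruptions is at most $a+r^2/\beta+Tr\le3a=\alpha/10$. By Markov's inequality, the budget is exceeded with probability at most $0.1$.

By (20), the mutual information between $w^*$ and $y$ is at most $p/10$. Fano's inequality shows that $\|\hat w-w^*\|\ge r/16$ with probability at least
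$$1-\frac{p/10+\log2}{p\log8}>0.6.$$
So some admissible pair $(w^*,b)$ has failure probability at least $1/2$. This gives the second term of the bound. The same application of Fano's inequality with $b=0$ and $r^2=p/(5n)$ gives the first term. The larger term is at least half their sum. $\blacksquare$
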